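\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mud}{\mu_{\operatorname{d}}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Hs}{\mathcal{H}^{d-1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Persistent Wasserstein-1 Training on a Fixed Latent Batch\\ Reaches the Optimal Order of Accuracy}
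\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm W1-FE of Malik and Huang regresses a generator, $K$ times per epoch, onto a forward Euler step of the gradient flow of the Wasserstein-1 loss. Whether this flow approaches the data was left open. We prove that it does when training uses a fixed batch of $N$ latent points and the exact gradient of the loss, and the data have a density bounded above and below on a convex body in $\R^d$, $d\ge2$. Suppose that the generator is linear in its weights with a nonsingular Gram matrix, $K$ exceeds an explicit threshold, the time step satisfies $\epsilon\le cN^{-2/d}$, and the initialization is random with mild density and moment bounds. Then the expected loss at time $t=n\epsilon$ is $O(N^{-1/d}+\log(2+t)/(1+t))$. No $N$ points achieve a better order than $N^{-1/d}$. Although the loss can have critical points with error of order one, every local minimizer has error of this optimal order. The proof shows that a nearly critical configuration with large loss has many strongly unstable directions. Such directions expand phase-space volume, and an entropy bound limits the time that training can spend there. Accuracy $\delta$ is thus reached with $O(\delta^{-3}\log(1/\delta))$ critic updates. With Lipschitz features of a latent variable of dimension $\ell<d$, and bounded step sizes and initial weights, WGAN ($K=1$) needs at least order $\delta^{-2(d-\ell)/\ell}$ of them.
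\end{abstract}

\section{Introduction}
A recent line of work treats the training of generative adversarial networks (GANs) as the simulation of a distribution-dependent ordinary differential equation (ODE). The ODEs for the Jensen--Shannon loss \citep{HZ} and the Wasserstein-2 loss \citep{HM} are known to approach the data. For the Wasserstein-1 loss, \citet{MH} derive an ODE driven by the gradient of a Kantorovich potential, together with an algorithm, W1-FE, that simulates its forward Euler scheme. In each epoch the generator takes $K$ regression steps toward frozen Euler targets, which is called \emph{persistent training}. The case $K=1$ is the Wasserstein GAN (WGAN) of \citet{ACB}.

\citet{MH} show that the Euler scheme has a subsequential limit as the time step vanishes. They leave open whether this limit tends to the data, and their evidence for the benefit of $K>1$ is numerical. We therefore ask: does descent on the Wasserstein-1 loss learn the data distribution, and does persistence provably help? We answer both questions for training on a fixed batch of $N$ latent points with exact gradients, when the data have a density bounded above and below on a convex body in $\R^d$, $d\ge2$.

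There are two obstacles. First, the loss is convex in the generated measure but not in the generated points. It can have critical points whose error stays of order one as $N\to\infty$ (Remark~\ref{rem:bad}). General results on avoiding strict saddles \citep{LSJR} say nothing about the quality of local minima, and escape from saddles can take exponential time \citep{Du}. Second, the cost $|x-y|$ is conical. Points that have reached the data contribute curvature of order $N^{1/d}$, so the scheme is not stable uniformly in $N$ in any evident sense.

Our first main result, Theorem~\ref{thm:key}, bounds the loss by $CN^{-1/d}$ plus terms that involve only its gradient and the negative part of its second variation. Roughly, if a positive fraction of the points is at rest while serving data at distance $L\gg N^{-1/d}$, then a comparable fraction of all directions is unstable at rate $LN^{2/d}$. This rate exceeds the curvature $N^{1/d}$. In particular, every local minimizer has error of the optimal order $N^{-1/d}$ (Corollary~\ref{cor:min}).

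Our second main result, Theorem~\ref{thm:main}, concerns the dynamics. Unstable directions expand volume in $\R^{Nd}$, while a moment bound limits the total expansion of a random initial condition. For time steps $\epsilon\le cN^{-2/d}$, this gives an expected loss of order $N^{-1/d}+\log(2+t)/(1+t)$ at time $t=n\epsilon$. No noise is added during training and the cost is not smoothed. The argument needs all directions to be trained at comparable speeds. For a generator that is linear in its weights and has a nonsingular Gram matrix, this is what a large $K$ provides. For bounded $K$, Lipschitz features and a low-dimensional latent space, training is provably slow (Proposition~\ref{prop:slow}).

The closest earlier work is that of \citet{MSS}. For the quadratic cost, they bound the error of gradient descent on $N$ points started from a well-separated configuration, at a rate slower than the optimal one. Their argument controls how fast points can approach one another, and this control is not uniform in $N$ for the cost $|x-y|$. For that cost and a generated law with a density, \citet{MBN21} prove geometric decay as long as the step is shorter than every transport distance. \citet{MBN22} prove that one step lowers the loss if less than half of the mass overshoots. \citet{Chen} also alternate transport and regression, and obtain convergence by assuming that each regression makes a fixed proportion of progress. The global results of \citet{Lei} and \citet{No} concern restricted classes of discriminators rather than the Wasserstein-1 distance.

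Section~\ref{sec:prelim} recalls semi-discrete transport. Section~\ref{sec:PF} states the ODE for a finite batch and studies its loss. Section~\ref{sec:disc} gives the convergence theorem and the comparison with WGAN. Section~\ref{sec:lim} lists what is not covered, and Section~\ref{sec:concl} concludes. Proofs are in Appendix~\ref{app}.

\section{Mathematical Preliminaries}\label{sec:prelim}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $d\ge2$. The data distribution $\mud$ has a density $f$ that satisfies $\beta^{-1}\le f\le\beta$ on a compact convex set $\Omega\subset\R^d$ with nonempty interior, and vanishes elsewhere.
\end{assumption}

The letters $c,C$ denote positive constants that depend only on $d$, $\Omega$ and $\beta$, and may change from line to line. Let $D:=\operatorname{diam}(\Omega\cup\{0\})$. For $N\ge1$ and a configuration of particles $x=(x_1,\dots,x_N)\in\R^{Nd}$, put
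\[
h:=N^{-1/d},\qquad J(x):=W_1\Big(\frac1N\sum_{i=1}^N\delta_{x_i},\,\mud\Big),
\]
where $W_1$ is the Wasserstein-1 distance. The balls $B(x_i,ch)$ carry at most half of $\mud$ when $c$ is small. This gives the classical quantization bound \citep{GL}
\begin{equation}\label{eq:quant}
J(x)\ge ch\qquad\text{for all }x\in\R^{Nd}.
\end{equation}

We recall the structure of the semi-discrete problem; see \citet{HS}. Kantorovich duality reads
\begin{equation}\label{eq:dual}
J(x)=\min_{(A_i)}\sum_i\int_{A_i}|y-x_i|\,d\mud
=\max_{w\in\R^N}\Big\{\int\min_i\big(|y-x_i|-w_i\big)\,d\mud+\frac1N\sum_iw_i\Big\},
\end{equation}
where $(A_i)$ ranges over partitions with $\mud(A_i)=1/N$. Call $x$ \emph{simple} if its entries are distinct. For simple $x$, fix a maximizer $w$ and set
\[
g_i(y):=|y-x_i|-w_i,\qquad u_i:=\nabla g_i,\qquad \psi:=\min_ig_i,\qquad V_i:=\{y\in\R^d:\psi(y)=g_i(y)\}.
\]
The \emph{cells} $V_i$ overlap in null sets, have mass $1/N$, and form the unique optimal partition up to $\mud$-null sets. The function $\varphi:=-\psi$ is a Kantorovich potential. On $V_i$ we write $u:=u_i$ and $r(y):=|y-x_i|$. Let $\Gamma_{jk}$ be the set of points that lie in $V_j\cap V_k$ and in no other cell, and define
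\[
\bar u_i:=N\int_{V_i}\frac{y-x_i}{|y-x_i|}\,d\mud,\qquad
\Dc(x):=\frac1N\sum_i|\bar u_i|^2\le1,\qquad
\Ac:=\sum_{j<k}|u_j-u_k|\,\Hs|_{\Gamma_{jk}}.
\]
If $x$ is not simple, $\bar u=(\bar u_1,\dots,\bar u_N)$ is defined from any optimal partition.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $x$ is simple and $y\in V_i$, then $[x_i,y]\subset V_i$.
\item[(ii)] If $x$ is simple, then each $\Gamma_{jk}$ is a smooth hypersurface, possibly empty, that avoids the particles, and $|u_j-u_k|$ is bounded below on its bounded subsets. The cells have locally finite perimeter, and the $\Gamma_{jk}$ cover their boundaries up to an $\Hs$-null set. In the sense of distributions,
\begin{equation}\label{eq:lap}
\Delta\psi=\frac{d-1}{r}-\Ac .
\end{equation}
\item[(iii)] There is $\Lambda=\Lambda(d,\beta)\ge1$ such that $\int_A|y-z|^{-1}d\mud(y)\le\Lambda/(Nh)$ whenever $\mud(A)=1/N$ and $z\in\R^d$. The function $J(x)-\frac{\Lambda}{2Nh}|x|^2$ is concave, and for all $x,v\in\R^{Nd}$,
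\begin{equation}\label{eq:semi}
J(x+v)\le\sum_i\int_{V_i}|y-x_i-v_i|\,d\mud\le J(x)-\frac1N\,\bar u\cdot v+\frac{\Lambda}{2Nh}|v|^2.
\end{equation}
Here $(V_i)$ stands for the chosen optimal partition if $x$ is not simple.
\end{enumerate}
\end{lemma}

\section{Problem Formulation}\label{sec:PF}
The ODE of \citet{MH} moves each generated point with velocity $-\nabla\varphi$, where $\varphi$ is a Kantorovich potential from the current law to $\mud$. When that law has $N$ atoms, $\varphi$ has a conical peak at each of them, so the velocity needs an interpretation. We use $\bar u_i$, the average of $-\nabla\varphi$ over the data assigned to $x_i$. By \eqref{eq:semi}, $\bar u=-N\nabla J$ wherever $J$ is differentiable, which is almost everywhere. The ODE becomes
\begin{equation}\label{eq:ode}
\dot x=\bar u(x)=-N\nabla J(x).
\end{equation}
In view of \eqref{eq:quant}, the best possible outcome is that $J$ falls to order $h$.

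\begin{remark}\label{rem:bad}
This fails for some initial points. Let $\mud$ be uniform on $[0,1]^d$. Cut the cube into $N=k^{d-1}$ congruent columns of height one, and place a particle at the center of each. The columns are the cells, so $\bar u=0$ by symmetry, while $J\ge1/4$. Examples of this kind appear in \citet{MSS} for the quadratic cost.
\end{remark}

To see why such configurations are unstable, we measure how much is gained by moving the interfaces between cells after the particles have been displaced.

\begin{definition}\label{def:Q}
Let $x$ be simple. For $v\in\R^{Nd}$, set
\[
\Qc(v):=\min_{a\in\R^N}\ \frac1\beta\sum_{j<k}\int_{\Gamma_{jk}\cap\operatorname{int}\Omega}\frac{\big|(v_j\cdot u_j+a_j)-(v_k\cdot u_k+a_k)\big|^2}{|u_j-u_k|}\,d\Hs .
\]
Let $H$ be the matrix of the nonnegative quadratic form $Nh^2\Qc$, with eigenvalues $\sigma_1,\dots,\sigma_{Nd}$. The \emph{instability} of $x$ is
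\[
S(x):=\frac1N\sum_{k}\min(\sigma_k,1).
\]
\end{definition}

\begin{proposition}\label{prop:second}
For simple $x$ and $v\in\R^{Nd}$, as $\tau\downarrow0$,
\[
J(x+\tau v)\le J(x)-\frac{\tau}{N}\,\bar u\cdot v+\frac{\tau^2}{2}\Big(\frac{\Lambda}{Nh}|v|^2-\Qc(v)\Big)+o(\tau^2).
\]
\end{proposition}

Interface formulas for second derivatives are known under more regularity \citep{KMT,GKL}. We need only this one-sided version, which is proved in Appendix~\ref{app:second}. Our first main result is the following.

\begin{theorem}\label{thm:key}
Under Assumption~\ref{ass}, for every $N$ and every simple $x\in\R^{Nd}$,
\begin{equation}\label{eq:key}
J(x)+\frac1N\,\bar u\cdot x\ \le\ C\Big(h+S(x)+\sqrt{\big(1+S(x)/h\big)\,\Dc(x)}\Big).
\end{equation}
\end{theorem}

The term $\bar u\cdot x/N$ accounts for particles far outside $\Omega$. The proof, in Appendix~\ref{app:key}, starts from a particle that is nearly at rest and whose cell has locally maximal length $L$. Unless much of the nearby mass is moving, about $NL^d$ nearby cells then extend a distance of order $L$ in substantially different directions. The interfaces that cross the middle parts of these cells have small jumps $|u_j-u_k|$, so they are cheap to move. A Poincar\'e inequality and a dimension count turn this into about $NL^d$ eigenvalues of $H$ that are at least of order $L$.

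\begin{corollary}\label{cor:min}
Under Assumption~\ref{ass}, every local minimizer $x$ of $J$ satisfies $cN^{-1/d}\le J(x)\le CN^{-1/d}$.
\end{corollary}

\section{A Discretization of ODE \eqref{eq:ode}}\label{sec:disc}
Fix latent points $z_1,\dots,z_N\in\R^\ell$ and a generator $G_\theta$, and write $x_i=G_\theta(z_i)$. One epoch of W1-FE \citep[Algorithm 1]{MH} on this batch, with time step $\epsilon$, learning rate $\gamma$ and persistency level $K$, has two parts.
\begin{enumerate}
\item \emph{Critic update.} Compute the targets $\zeta_i:=x_i+\epsilon\bar u_i(x)$.
\item \emph{Generator updates.} With the targets frozen, repeat $K$ times: $\theta\leftarrow\theta-\frac{\gamma}{N}\nabla_\theta\sum_i|\zeta_i-G_\theta(z_i)|^2$.
\end{enumerate}

Suppose that $G_\theta(z)=\theta\,\phi(z)$, with features $\phi:\R^\ell\to\R^W$ and weights $\theta\in\R^{d\times W}$. An example is a network whose last layer is trained. Let $\Theta:=\frac1N\big(\phi(z_i)\cdot\phi(z_j)\big)_{ij}\otimes I_d$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Each generator update multiplies $\zeta-x$ by $I-2\gamma\Theta$. The configuration $x^n$ after $n$ epochs therefore obeys
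\begin{equation}\label{eq:scheme}
x^{n+1}=x^n+\epsilon P\,\bar u(x^n),
\end{equation}
with $P=I-(I-2\gamma\Theta)^K$. If
\begin{equation}\label{eq:K}
\lambda_{\min}>0,\qquad 2\gamma\lambda_{\max}\le1,\qquad K\ge\frac{1}{2\gamma\lambda_{\min}},
\end{equation}
then $(1-e^{-1})I\preceq P\preceq I$. At the largest admissible $\gamma$, the threshold for $K$ is the condition number of $\Theta$. The case $P=I$ of \eqref{eq:scheme} is the forward Euler scheme of \eqref{eq:ode}. It also describes any generator, linear or not, that is trained until it fits the targets exactly.

Our second main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Let $P$ be symmetric with $\frac12I\preceq P\preceq I$, as is the case under \eqref{eq:K}, and let $0<\epsilon\le N^{-2/d}/(2\Lambda)$. Then $J(x^n)$ is nonincreasing along \eqref{eq:scheme}, and the following hold with $C=C(d,\Omega,\beta)$.
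\begin{enumerate}
\item[(i)] Suppose that $x^0$ is random, with $\E|x^0|^2\le MN$ and with a density on $\R^{Nd}$ bounded by $\exp(MN^{1+1/d})$. Then, for all $n\ge0$,
\[
\E\,J(x^n)\le C\,N^{-1/d}+C_M\,\frac{\log(2+n\epsilon)}{1+n\epsilon},
\]
where $C_M$ depends only on $d$, $\Omega$, $\beta$ and $M$.
\item[(ii)] For Lebesgue-almost every $x^0\in\R^{Nd}$, we have $\lim_{n\to\infty}J(x^n)\le CN^{-1/d}$.
\end{enumerate}
\end{theorem}

The order $N^{-1/d}$ cannot be improved, by \eqref{eq:quant}. The exceptional set in (ii) can be nonempty, by Remark~\ref{rem:bad}. The proof combines Theorem~\ref{thm:key} with a principle familiar from statistical mechanics: confined dynamics cannot expand volume on average \citep{Ruelle}.

\begin{remark}\label{rem:init}
The hypothesis in (i) holds with $M$ independent of $N$ in each of the following cases.
\begin{enumerate}
\item[(a)] The $x_i^0$ are independent samples from a bounded density with finite second moment.
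\item[(b)] An arbitrary configuration in $\Omega^N$ is perturbed by Gaussian noise of standard deviation $\exp(-N^{1/d})$ in each coordinate.
\item[(c)] The weights are independent centered Gaussians of variance $1/(dW)$, the $|\phi(z_i)|$ are uniformly bounded, and $W$ and $1/\lambda_{\min}$ grow at most polynomially in $N$. Here $x^0$ has covariance $\frac{N}{dW}\Theta$.
\end{enumerate}
\end{remark}

\subsection{A Comparison: W1-FE and WGAN}
To reach expected accuracy $\delta$ in Theorem~\ref{thm:main}, it suffices to take $N$ of order $\delta^{-d}$ and $\epsilon$ of order $\delta^2$, and to run $O(\delta^{-3}\log(1/\delta))$ epochs. The constant depends on the dimension, but the exponent in the number of critic updates does not. Without persistence, that exponent must grow with $d/\ell$.

\begin{proposition}\label{prop:slow}
Let Assumption~\ref{ass} hold. Suppose that $1\le\ell<d$, $z_i\in[0,1]^\ell$, $\phi$ is $1$-Lipschitz, $2\gamma\lambda_{\max}\le1$ and $0<\epsilon\le1$. Then, for all $N$, $K$, $n$ and all initial weights $\theta^0$,
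\[
J(x^n)\ge c\,\Big[1+K\big(|\theta^0|^2+\gamma n\epsilon\big)\Big]^{-\frac{\ell}{2(d-\ell)}},
\]
where $|\theta|$ is the Frobenius norm.
\end{proposition}

For $K=1$ the algorithm is gradient descent on the loss with respect to $\theta$, that is, WGAN with exact gradients. If $\gamma$ and $|\theta^0|$ are bounded, it needs at least order $\delta^{-2(d-\ell)/\ell}$ critic updates. This is of larger order than the bound for W1-FE as soon as $d>5\ell/2$.

The two results can apply to the same generator. Take $a$-separated latent points with $a\le1$ of order $N^{-1/\ell}$, and use the constant feature $1$ together with the features $(a/2-|z-z_i|)_+$. Then $\phi$ is $1$-Lipschitz, $\lambda_{\min}\ge a^2/(4N)$, the rate $\gamma=1/4$ is admissible, and Remark~\ref{rem:init}(c) applies with $\E|\theta^0|^2=1$.

\section{Limitations}\label{sec:lim}
Our results concern a fixed batch and exact gradients. They do not cover fresh minibatches or approximate critics, and they say nothing about $G_\theta$ away from the batch. In particular, they do not explain the deterioration for large $K$ that \citet{MH} observe. The comparison with WGAN counts critic updates, and we claim no saving in the total number $nK$ of generator updates.

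The time step shrinks as $N$ grows. Theorem~\ref{thm:main} thus gives convergence to $\mud$ when $N\to\infty$ with $\epsilon\le N^{-2/d}/(2\Lambda)$, and then $t\to\infty$. The limit curve in \citet[Theorem 4.1]{MH} comes instead from generated laws that have densities, which corresponds to taking $N=\infty$ first. We do not settle its long-time behavior. Finally, our proofs use both the convexity of $\Omega$ and the two bounds on $f$, so data with disconnected or lower-dimensional support are not covered.

\section{Conclusion}\label{sec:concl}
Under Assumption~\ref{ass}, the Wasserstein-1 loss on $N$ points can have poor critical points, but all of its local minimizers have error of optimal order. The poor critical points are unstable enough that the Euler scheme, with small steps and a random start, reaches this order in polynomially many epochs. For generators that are linear in their weights, persistence above the threshold \eqref{eq:K} transfers this guarantee from free particles to the generator on its training batch.

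\begin{thebibliography}{99}
\bibitem[Ambrosio et~al.(2000)]{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem[Arjovsky et~al.(2017)]{ACB} M.~Arjovsky, S.~Chintala, and L.~Bottou. Wasserstein generative adversarial networks. \emph{ICML}, 2017.
\bibitem[Caffarelli et~al.(2002)]{CFM} L.~Caffarelli, M.~Feldman, and R.~McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. \emph{J. Amer. Math. Soc.}, 15, 2002.
\bibitem[Chen et~al.(2019)]{Chen} Y.~Chen, M.~Telgarsky, C.~Zhang, B.~Bailey, D.~Hsu, and J.~Peng. A gradual, semi-discrete approach to generative network training via explicit Wasserstein minimization. arXiv:1906.03471, 2019.
\bibitem[de~Gournay et~al.(2019)]{GKL} F.~de~Gournay, J.~Kahn, and L.~Lebrat. Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure. \emph{Numer. Math.}, 141, 2019.
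\bibitem[Du et~al.(2017)]{Du} S.~Du, C.~Jin, J.~Lee, M.~Jordan, B.~P\'oczos, and A.~Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.
\bibitem[Graf and Luschgy(2000)]{GL} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem[Hartmann and Schuhmacher(2020)]{HS} V.~Hartmann and D.~Schuhmacher. Semi-discrete optimal transport: a solution procedure for the unsquared Euclidean distance case. \emph{Math. Methods Oper. Res.}, 92, 2020.
\bibitem[Huang and Malik(2024)]{HM} Y.-J.~Huang and Z.~Malik. Generative modeling by minimizing the Wasserstein-2 loss. arXiv:2406.13619, 2024.
\bibitem[Huang and Zhang(2023)]{HZ} Y.-J.~Huang and Y.~Zhang. GANs as gradient flows that converge. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem[Kitagawa et~al.(2019)]{KMT} J.~Kitagawa, Q.~M\'erigot, and B.~Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.}, 21, 2019.
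\bibitem[Lee et~al.(2016)]{LSJR} J.~Lee, M.~Simchowitz, M.~Jordan, and B.~Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem[Lei et~al.(2020)]{Lei} Q.~Lei, J.~Lee, A.~Dimakis, and C.~Daskalakis. SGD learns one-layer networks in WGANs. \emph{ICML}, 2020.
\bibitem[Malik and Huang(2024)]{MH} Z.~Malik and Y.-J.~Huang. A differential equation approach for Wasserstein GANs and beyond. arXiv:2405.16351, 2024.
\bibitem[McCann(1997)]{McCann} R.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.
\bibitem[M\'erigot et~al.(2021)]{MSS} Q.~M\'erigot, F.~Santambrogio, and C.~Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. arXiv:2106.07911, 2021.
\bibitem[Milne et~al.(2021)]{MBN21} T.~Milne, \'E.~Bilocq, and A.~Nachman. Trust the critics: generatorless and multipurpose WGANs with initial convergence guarantees. arXiv:2111.15099, 2021.
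\bibitem[Milne et~al.(2022)]{MBN22} T.~Milne, \'E.~Bilocq, and A.~Nachman. A new method for determining Wasserstein 1 optimal transport maps from Kantorovich potentials, with deep learning applications. arXiv:2211.00820, 2022.
\bibitem[No et~al.(2021)]{No} A.~No, T.~Yoon, S.~Kwon, and E.~Ryu. WGAN with an infinitely wide generator has no spurious stationary points. arXiv:2102.07541, 2021.
\bibitem[Ruelle(1996)]{Ruelle} D.~Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. \emph{J. Stat. Phys.}, 85, 1996.
\end{thebibliography}

\appendix
\section{Theoretical Results}\label{app}

\subsection{Proof of Lemma~\ref{lem:basic}}
(i) Since $\psi$ is $1$-Lipschitz, every $z\in[x_i,y]$ satisfies $\psi(z)\ge\psi(y)-|y-z|=g_i(z)$.

(ii) If $w_j-w_k\ge|x_j-x_k|$ for some $j\neq k$, then $g_j<g_k$ outside a half-line. The cell $V_k$ is then null, which is impossible. Hence $|w_j-w_k|<|x_j-x_k|$. It follows that the closed set $\{g_j=g_k\}$ contains neither $x_j$ nor $x_k$, and that $u_j\ne u_k$ on it. It is therefore a smooth hypersurface, on which $|u_j-u_k|$ is locally bounded below. The same strict inequalities show that each particle lies in the interior of its own cell and in no other cell.

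Each cell is a finite intersection of smooth domains, so it has locally finite perimeter. Three distinct unit vectors are affinely independent, so each set $\{g_i=g_j=g_k\}$ has codimension two and is $\Hs$-null. Finally, $u_i\in W^{1,1}_{\rm loc}$ with $\operatorname{div}u_i=(d-1)/|y-x_i|$. The unit normal on $\Gamma_{jk}$ pointing into $V_k$ is $\mathbf n=(u_j-u_k)/|u_j-u_k|$, and $(u_k-u_j)\cdot\mathbf n=-|u_j-u_k|$. This gives \eqref{eq:lap}.

(iii) Splitting the integral at $|y-z|=h$ bounds it by $C(d,\beta)h^{d-1}+1/(Nh)$, and $h^{d-1}=1/(Nh)$. The Hessian of $|\cdot|$ has norm $1/|\cdot|$. So $z\mapsto\int_A|y-z|\,d\mud$ has a $\frac{\Lambda}{Nh}$-Lipschitz gradient. Both remaining claims follow from the first formula in \eqref{eq:dual}. \qed

\subsection{Proof of Proposition~\ref{prop:second}}\label{app:second}
Let $w^\tau$ be a maximizer in \eqref{eq:dual} for $x+\tau v$. Put $g_i^\tau(y):=|y-x_i-\tau v_i|-w_i^\tau$ and $a^\tau:=(w^\tau-w)/\tau$. Since $\mud(V_j)=1/N$,
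\[
J(x+\tau v)=\sum_j\int_{V_j}|y-x_j-\tau v_j|\,d\mud-F_\tau,\qquad
F_\tau:=\sum_j\int_{V_j}\max_k\,(g_j^\tau-g_k^\tau)\,d\mud .
\]
The integrands in $F_\tau$ are nonnegative. By \eqref{eq:semi}, it suffices to prove $\liminf F_\tau/\tau^2\ge\Qc(v)/2$. Choose a sequence $\tau\downarrow0$ that attains the lower limit and along which each $a_j^\tau-a_k^\tau$ has a limit $\delta_{jk}\in[-\infty,\infty]$.

Take compact subsets of the sets $\Gamma_{jk}\cap\operatorname{int}\Omega$. They have disjoint tubular neighborhoods in $\Omega$, each of which meets only two cells. Use the coordinates $y+\tau s\,\mathbf n(y)$ there, with $y\in\Gamma_{jk}$, so that $s<0$ corresponds to $V_j$ and $s>0$ to $V_k$. At fixed $(y,s)$,
\[
\frac{g_j^\tau-g_k^\tau}{\tau}\longrightarrow s\,|u_j-u_k|-q,\qquad q:=v_j\cdot u_j-v_k\cdot u_k+\delta_{jk},
\]
where $u_j,u_k$ are evaluated at $y$. The positive part of this limit integrated over $s<0$, plus its negative part integrated over $s>0$, equals $q^2/(2|u_j-u_k|)$. The volume element is $\tau(1+o(1))\,ds\,d\Hs$. Fatou's lemma, the bound $f\ge\beta^{-1}$ and exhaustion by compact sets give
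\[
\liminf\frac{F_\tau}{\tau^2}\ge\frac1{2\beta}\sum_{j<k}\int_{\Gamma_{jk}\cap\operatorname{int}\Omega}\frac{|v_j\cdot u_j-v_k\cdot u_k+\delta_{jk}|^2}{|u_j-u_k|}\,d\Hs .
\]
If the right side is infinite, we are done. Otherwise $\delta_{jk}$ is finite for all pairs with $\Hs(\Gamma_{jk}\cap\operatorname{int}\Omega)>0$. The vectors $(a_j-a_k)$ indexed by these pairs, with $a\in\R^N$, form a closed subspace. So $\delta_{jk}=a_j-a_k$ on these pairs for some $a$, and the right side is at least $\Qc(v)/2$. \qed

\subsection{Rays and Stalled Particles}
Fix a simple $x$. A \emph{ray} with direction $e$, $|e|=1$, is a segment $[p,p+\lambda e]$ with $\psi(p+\lambda e)=\psi(p)+\lambda$. By Lemma~\ref{lem:basic}(i), $[x_i,y]$ is a ray whenever $y\in V_i$. We use two standard estimates; compare \citet{CFM}. If $[p,p+\lambda e]$ is a ray, then $\psi(y)\ge\psi(p)+\lambda-|y-p-\lambda e|$. With $|z|\le(|z|^2+\lambda^2)/(2\lambda)$, this yields
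\begin{equation}\label{eq:one}
\psi(y)\ge\psi(p)+e\cdot(y-p)-\frac{|y-p|^2}{2\lambda}\qquad\text{for all }y.
\end{equation}
Call $p$ a \emph{$\lambda$-midpoint} if $[p-\lambda e,p+\lambda e]$ is a ray for some $e$. Applying \eqref{eq:one} also to $-\psi$ then gives
\begin{equation}\label{eq:two}
|\psi(y)-\psi(p)-e\cdot(y-p)|\le\frac{|y-p|^2}{2\lambda}\qquad\text{for all }y.
\end{equation}

Let $\kappa\in(0,1/10]$ be a constant to be fixed below. Call particle $k$ \emph{stalled} if $|\bar u_k|\le\kappa$, and \emph{moving} otherwise. Define the outer radius $R_k$, and choose an inner radius $\rho_k$, by
\[
R_k:=\max_{y\in V_k\cap\Omega}|y-x_k|,\qquad \mud\big(V_k\cap B(x_k,\rho_k)\big)=\frac1{10N}.
\]
Since $f\le\beta$, we have $\rho_k\ge c_0h$ for a constant $c_0\in(0,1]$.

\begin{lemma}\label{lem:stalled}
Let $k$ be stalled.
\begin{enumerate}
\item[(i)] We have $\dist(x_k,\Omega)\le\kappa R_k$, $R_k\le2D$ and $|x_k|\le2D$.
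\item[(ii)] If $p$ is a $\lambda$-midpoint and $0<\rho\le\rho_k$, then $\lambda\rho\le2(|x_k-p|+\rho)^2$.
\item[(iii)] If $p$ is a $\lambda$-midpoint, $c_0h\le b\le\lambda/4$ and $100\,b^2<\lambda c_0h$, then $|y-x_k|\ge\lambda/4$ for all $y\in V_k\cap B(p,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $x_k\notin\Omega$, and let $e$ be the unit vector from $x_k$ toward its projection on $\Omega$. By convexity, $e\cdot(y-x_k)\ge\dist(x_k,\Omega)$ on $\Omega$. So $\kappa\ge\bar u_k\cdot e\ge\dist(x_k,\Omega)/R_k$. The other two bounds follow because $R_k$ and $|x_k|$ are at most $D+\dist(x_k,\Omega)$.

(ii) Let $e$ be the direction at $p$, and let $s$ be the fraction of the mass of $V_k$ on which $u\cdot e\le1/2$. Then $1/10\ge(1-s)/2-s$, so $s\ge4/15>1/10$. Some point of $V_k$ outside $B(x_k,\rho_k)$ therefore has $u\cdot e\le1/2$. By Lemma~\ref{lem:basic}(i), there is $z\in V_k$ with $|z-x_k|=\rho$ and $e\cdot(z-x_k)\le\rho/2$. Applying \eqref{eq:two} at $z$ and at $x_k$ gives
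\[
\rho/2\le\psi(z)-\psi(x_k)-e\cdot(z-x_k)\le(|x_k-p|+\rho)^2/\lambda .
\]

(iii) Suppose that $r:=|y-x_k|<\lambda/4$. Let $y'$ and $x'$ be the orthogonal projections of $y$ and $x_k$ on the line $p+\R e$, and put $s:=|x_k-x'|$. Both projections are within $\lambda/2$ of $p$, so they are $(\lambda/2)$-midpoints. Since $\psi(y')-\psi(x')=e\cdot(y-x_k)$, \eqref{eq:two} gives
\[
r-e\cdot(y-x_k)\le(b^2+s^2)/\lambda .
\]
The component of $y-x_k$ orthogonal to $e$ has length at least $s-b$. Hence
\[
(s-b)_+^2\le2r\big(r-e\cdot(y-x_k)\big)\le(b^2+s^2)/2,
\]
and so $s\le4b$. Part (ii), applied at $x'$ with $\rho=c_0h$, now gives $\lambda c_0h/2\le50\,b^2$. This is a contradiction.
\end{proof}

We also use two facts about the convex body $\Omega$. First, $|\Omega\cap B(y,s)|\ge cs^d$ for $y\in\Omega$ and $s\le D$, as one sees by shrinking $\Omega$ toward $y$. Second, for a ball $B$ of radius $R$, the points of $\Omega\cap B$ within $s$ of $\partial\Omega$ have volume at most $CsR^{d-1}$. Indeed, they lie in the inner $s$-collar of the convex set $\Omega\cap B$, whose perimeter is at most that of $B$.

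\subsection{Proof of Theorem~\ref{thm:key}}\label{app:key}
The constants $\vartheta,c_1,\kappa,c_2,c_3,c_4,A_0,A,c_5$ below are chosen in this order, and depend only on $d,\Omega,\beta$. Let $V_{\rm mov}$ be the union of the cells of moving particles, and let $m:=\mud(V_{\rm mov})$. Then $m\le\Dc/\kappa^2\le\sqrt{\Dc}/\kappa^2$.

\medskip\noindent\textbf{Step 1: reduction to locally longest cells.}
For every $i$,
\begin{equation}\label{eq:virial}
0\le N\int_{V_i}r\,d\mud=N\int_{V_i}u\cdot(y-x_i)\,d\mud\le D-\bar u_i\cdot x_i .
\end{equation}
We use this for moving particles. For stalled ones we use $r\le R_i$ and $\bar u_i\cdot x_i\le2D|\bar u_i|$. Summation gives
\begin{equation}\label{eq:red}
J(x)+\frac1N\,\bar u\cdot x\le C\sqrt{\Dc}+\frac1N\sum_{j\ \rm stalled}R_j .
\end{equation}

Call a stalled particle $i$ a \emph{peak} if $R_k\le R_i+|x_k-x_i|/2$ for all stalled $k$. Given a stalled $j$, let $i$ maximize $R_i-|x_i-x_j|/2$ over stalled particles. By the triangle inequality, $i$ is a peak. Moreover, $R_j\le R_i$ and $|x_i-x_j|\le2R_i$.

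For $L\in2^{\mathbb Z}$, let $\Pi_L$ be a maximal $40L$-separated family of peaks with $L\le R_i<2L$. It is empty unless $L\le2D$. If the peak attached to $j$ has outer radius in $[L,2L)$, then $R_j<2L$ and $V_j\cap\Omega$ lies within $46L$ of a member of $\Pi_L$. At most $CNL^d|\Pi_L|$ cells can do so. Therefore
\begin{equation}\label{eq:peaks}
\frac1N\sum_{j\ \rm stalled}R_j\le2Ah+C\sum_{L\ge Ah}L^{d+1}|\Pi_L| .
\end{equation}

In Steps 2--4 we fix $i\in\Pi_L$ and put $B_i:=B(x_i,20L)$. For a given $L$, these open balls are disjoint. Let $I$ be the set of stalled $j$ such that $V_j\cap\Omega$ meets $B(x_i,2L)$. For $j\in I$ we have $|x_j-x_i|\le2L+R_j\le4L+|x_j-x_i|/2$. Hence
\begin{equation}\label{eq:local}
|x_j-x_i|\le8L,\qquad R_j\le6L,\qquad V_j\cap\Omega\subset\overline B(x_i,14L),\qquad |I|\le CNL^d,
\end{equation}
with $C$ independent of $\kappa$.

\medskip\noindent\textbf{Step 2: many nearby cells are long.}
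Let $p$ be the midpoint of a ray of length $R_i$ from $x_i$ to a point of $\Omega$, and let $e$ be its direction. Then $p$ is an $(L/2)$-midpoint. Also $\dist(p,\Omega)\le\kappa L$, by Lemma~\ref{lem:stalled}(i) and convexity. For $\vartheta\in(0,1)$, put $\chi(y):=(1-|y-p|/(\vartheta L))_+$, which is supported in $B(x_i,2L)$. If $\kappa\le\vartheta/4$, then $\int\chi\,d\mud\ge c(\vartheta L)^d$. On the other hand, $1-u\cdot e\ge0$, so integration by parts and \eqref{eq:two} give
\[
\int\chi\,(1-u\cdot e)\,d\mud\le\beta\int\partial_e\chi\,\big(\psi(y)-\psi(p)-e\cdot(y-p)\big)\,dy\le C\vartheta(\vartheta L)^d .
\]
We can thus fix $\vartheta$ and $c_1>0$ so that $\int\chi\,u\cdot e\,d\mud\ge3c_1L^d$. On each cell $V_j$ with $j\in I$, compare $\chi$ with the constant $\chi(x_j)$. This gives
\[
3c_1L^d\le\mud(V_{\rm mov}\cap B_i)+\frac{\kappa|I|}{N}+\frac1{\vartheta LN}\sum_{j\in I}R_j .
\]
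Fix $\kappa\le\min(1/10,\vartheta/4)$ so small that the middle term is at most $c_1L^d$.

Call $i$ \emph{quiet} if $\mud(V_{\rm mov}\cap B_i)\le c_1L^d$. Let $m_L$ be $L^d$ times the number of quiet members of $\Pi_L$. At most $m/(c_1L^d)$ members are not quiet, so
\begin{equation}\label{eq:quiet}
\sum_{L\ge Ah}L^{d+1}|\Pi_L|\le Cm+\sum_{L\ge Ah}L\,m_L .
\end{equation}
From now on $i$ is quiet, so that $\sum_{j\in I}R_j\ge c_1\vartheta NL^{d+1}$. By \eqref{eq:local}, there is $c_2\in(0,1]$ such that
\[
I':=\{j\in I:R_j\ge c_2L\}\qquad\text{satisfies}\qquad|I'|\ge c_2NL^d .
\]

\medskip\noindent\textbf{Step 3: many long cells have a large inner radius.}
For $j\in I'$, choose a ray $[x_j,x_j+c_2Le_j]\subset V_j$. Let $0<\rho\le L$, and consider those $j\in I'$ with $\rho\le\rho_j<2\rho$. Let $T_j\subset B_i$ be the $\rho$-neighborhood of the first quarter of the chosen ray.

We claim that $|x_j-x_k|\le54\rho$ whenever $T_j$ meets $T_k$. After exchanging $j$ and $k$ if necessary, there are $0\le s'\le s\le c_2L/4$ with $|x_j+se_j-x_k-s'e_k|\le2\rho$. Put $p:=x_j+(s-s')e_j$. Rays of length $c_2L/2$ start at $p$ and at $x_k$, with directions $e_j$ and $e_k$. Adding the two resulting instances of \eqref{eq:one} gives
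\[
(e_j-e_k)\cdot(p-x_k)\ge-\frac{2|p-x_k|^2}{c_2L}.
\]
Consequently,
\[
2\rho\,|p-x_k|\ge\big(p-x_k+s'(e_j-e_k)\big)\cdot(p-x_k)\ge\tfrac12|p-x_k|^2,
\]
so $|p-x_k|\le4\rho$. If $s>s'$, then $p$ is an $(s-s')$-midpoint, and Lemma~\ref{lem:stalled}(ii) gives $s-s'\le50\rho$. The claim follows.

Take a maximal $55\rho$-separated subset of the particles under consideration. Its tubes are disjoint and each has volume at least $cL\rho^{d-1}$, so it has at most $C(L/\rho)^{d-1}$ members. Each cell under consideration has mass at least $1/(10N)$ within $57\rho$ of this subset. There are thus at most $CN\rho L^{d-1}$ such cells. Summing over $\rho=2^{-q}c_3L$, $q\ge1$, we find that at most $Cc_3NL^d$ members of $I'$ have $\rho_j<c_3L$. Fix $c_3\le1$ so that
\[
I'':=\{j\in I':\rho_j\ge c_3L\}\qquad\text{satisfies}\qquad|I''|\ge\tfrac12c_2NL^d .
\]

\medskip\noindent\textbf{Step 4: the middle parts of these cells.}
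Let $\lambda:=c_4L$ with $c_4\le c_3$. For $j\in I''$, set
\[
V_j':=\{y\in V_j:\ r(y)\ge\rho_j,\ \ y+\lambda u(y)\in V_j,\ \ B(y,\lambda)\subset\Omega\}.
\]
Every point of $V'_j$ is a $\lambda$-midpoint. The first condition removes mass $1/(10N)$ from each cell. The third removes total volume at most $Cc_4L^d$ from the sets $V_j\cap\Omega$.

For the second condition, use polar coordinates around $x_j$. A point of $V_j\cap\Omega$ that meets the first condition but not the second lies within $\lambda$ of the end of a maximal radial segment of $V_j$. That segment has length in $[c_3L,7L]$, and so lies in $B_i$. Such points therefore have volume at most $(dc_4/c_3)|V_j\cap B_i|$.

Fix $c_4$ so that the last two conditions remove total mass at most $c_2L^d/40$. They then remove more than $1/(10N)$ from at most $c_2NL^d/4$ cells. Hence at least $c_2NL^d/4$ members of $I''$ satisfy $\mud(V_j')\ge8/(10N)$. Call these members \emph{selected}.

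If $j$ is selected, the $\mud$-average of $u$ over $V_j'$ has length at most $(1+2)/8$. So there is a unit vector $\omega_j$ such that $\omega_j\cdot u$ has variance at least $1/(2d)$ on $V_j'$. Since $|\omega_j\cdot u|\le1$, its mean absolute deviation from any constant is at least $1/(4d)$. Thus
\begin{equation}\label{eq:osc}
\int_{V_j'}|\alpha\,\omega_j\cdot u+a|\,d\mud\ge\frac{|\alpha|}{5dN}\qquad\text{for all }\alpha,a\in\R .
\end{equation}

\medskip\noindent\textbf{Step 5: the interfaces near the middle parts.}
Fix $L\ge Ah$ with $m_L>0$. Let $\Ic$ be the set of particles selected for some quiet member of $\Pi_L$. The balls $B_i$ are disjoint, so $|\Ic|\ge c_2Nm_L/4$. Let $U$ be the union of the open cubes of a grid of side $A_0h$ that meet $\bigcup_{j\in\Ic}V_j'$. If $A$ is large compared with $A_0$, these cubes lie in the balls $B_i$ of the quiet members. There are then at most $CNm_L/A_0^d$ of them. Fix $A_0\ge1$ so that
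\begin{equation}\label{eq:cubes}
U\text{ consists of at most }|\Ic|/2\text{ cubes.}
\end{equation}

Put $b:=2\sqrt d\,A_0h$, and take $A$ so large that $b\le\lambda/4$ and $100\,b^2<\lambda c_0h$. Each cube $Q$ of $U$ contains a point $p$ of some $V_j'$. Then $Q\subset B(p,b/2)$ and $B(p,b)\subset\Omega$. By Lemma~\ref{lem:stalled}(iii),
\begin{equation}\label{eq:far}
r\ge\lambda/4\qquad\text{on the part of }B(p,b)\text{ covered by stalled cells.}
\end{equation}
Let $\chi$ now be a smooth function with values in $[0,1]$, equal to $1$ on $B(p,b/2)$, supported in $B(p,b)$, and with $|\Delta\chi|\le C/b^2$. Let $e$ be the direction at $p$. By \eqref{eq:lap}, \eqref{eq:two} and \eqref{eq:far},
\[
\Ac(Q)\le\int\chi\,\frac{d-1}{r}\,dy-\int\Delta\chi\,\big(\psi(y)-\psi(p)-e\cdot(y-p)\big)\,dy\le\frac{Cb^d}{L}+C\int_{V_{\rm mov}\cap B(p,b)}\frac{dy}{r}.
\]
The balls $B(p,b)$, one for each cube, have bounded overlap. Lemma~\ref{lem:basic}(iii) gives $\int_{V_{\rm mov}\cap\Omega}dy/r\le\beta\Lambda m/h$. Summing over the cubes, we obtain
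\begin{equation}\label{eq:A}
\Ac(U)\le C\Big(\frac{m_L}{L}+\frac mh\Big).
\end{equation}

\medskip\noindent\textbf{Step 6: counting eigenvalues.}
For $\alpha\in\R^{\Ic}$, let $v_j:=\alpha_j\omega_j$ for $j\in\Ic$ and $v_j:=0$ otherwise, so that $|v|=|\alpha|_2$. Let $a$ be the minimizer of least norm in Definition~\ref{def:Q}, and put
\[
\eta:=\sum_{j=1}^N\mathbf 1_{V_j}\,(v_j\cdot u_j+a_j).
\]
Both $a$ and $\eta$ depend linearly on $\alpha$. By Lemma~\ref{lem:basic}(ii), $\eta$ has locally bounded variation. Its gradient inside $V_j$ is at most $|v_j|/r$, and its jumps are the quantities that appear in Definition~\ref{def:Q}. By \eqref{eq:far} and the Cauchy--Schwarz inequality,
\[
|D\eta|(U)\le\frac{C|\alpha|_1}{NL}+\big(\beta\,\Qc(v)\,\Ac(U)\big)^{1/2}.
\]

Let $E_0$ be the space of those $\alpha$ for which $\eta$ has zero Lebesgue mean on every cube of $U$. By \eqref{eq:cubes}, $\dim E_0\ge|\Ic|/2$. The Poincar\'e inequality \citep[Chapter 3]{AFP} states that $\int_Q|\eta|\,dy\le C(d)\,s\,|D\eta|(Q)$ for a function of bounded variation with mean zero on an open cube $Q$ of side $s$. Together with \eqref{eq:osc}, it gives, for $\alpha\in E_0$,
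\[
\frac{|\alpha|_1}{5dN}\le\beta\int_U|\eta|\,dy\le\frac{Ch}{L}\,\frac{|\alpha|_1}{N}+Ch\big(\Qc(v)\,\Ac(U)\big)^{1/2}.
\]
Here $h/L\le1/A$, and $C$ does not depend on $A$. Fix $A$ so large that the first term on the right is at most half of the left side. Recalling that $v\cdot Hv=Nh^2\Qc(v)$ and using \eqref{eq:A}, we get
\begin{equation}\label{eq:l1}
|\alpha|_1^2\le CN\Big(\frac{m_L}{L}+\frac mh\Big)\,v\cdot Hv\qquad\text{for all }\alpha\in E_0 .
\end{equation}

Define
\[
\Nc(\tau):=\frac1N\#\{k:\sigma_k\ge\tau\},\qquad\tau_L:=c_5\min\Big(L,\frac{h\,m_L}{m}\Big),
\]
where $c_5\le1/(2D)$, and $\tau_L:=c_5L$ if $m=0$. We claim that, for $c_5$ small enough,
\begin{equation}\label{eq:count}
\Nc(\tau_L)\ge\frac{|\Ic|}{4N}\ge c\,m_L .
\end{equation}
Suppose not. Requiring $v$ to be orthogonal to the eigenvectors with $\sigma_k\ge\tau_L$ then leaves a subspace $E_1\subset E_0$ with $\dim E_1\ge|\Ic|/4$, on which $v\cdot Hv\le\tau_L|\alpha|_2^2$. An extreme point $\alpha$ of $E_1\cap[-1,1]^{\Ic}$ has at least $\dim E_1$ coordinates equal to $\pm1$. So $|\alpha|_1\ge\dim E_1$ and $|\alpha|_1\ge|\alpha|_2^2>0$. Inserting this point in \eqref{eq:l1} gives
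\[
\frac{c_2Nm_L}{16}\le\dim E_1\le CN\Big(\frac{m_L}{L}+\frac mh\Big)\tau_L\le2Cc_5Nm_L,
\]
which is false for small $c_5$. This proves \eqref{eq:count}.

\medskip\noindent\textbf{Step 7: summing over scales.}
The function $\Nc$ is nonincreasing, $S=\int_0^1\Nc(\tau)\,d\tau$, and $\tau_L\le1$. At a scale with $\tau_L=c_5L$, \eqref{eq:count} gives $Lm_L\le C\int_{c_5L/2}^{c_5L}\Nc(\tau)\,d\tau$. These scales contribute at most $CS$ in total. At any other scale, $S\ge\tau_L\Nc(\tau_L)\ge c\,h\,m_L^2/m$, so $m_L\le C\sqrt{Sm/h}$. The dyadic numbers $L\le2D$ have sum at most $4D$. Hence
\[
\sum_{L\ge Ah}L\,m_L\le CS+C\sqrt{Sm/h}.
\]
Combining this with \eqref{eq:red}, \eqref{eq:peaks}, \eqref{eq:quiet} and $m\le\Dc/\kappa^2$ proves \eqref{eq:key}. \qed

\subsection{Proof of Corollary~\ref{cor:min}}
At a local minimizer, \eqref{eq:semi} forces $\bar u=0$ for every optimal partition. Suppose that $x_j=x_k$ for some $j\ne k$. Then every division of their two sets into halves of equal mass is optimal. The first coordinate of $(y-x_j)/|y-x_j|$ has an atomless law under $\mud$, since $d\ge2$. Dividing at its median on these two sets gives $\bar u_j\ne\bar u_k$, a contradiction. So $x$ is simple.

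Proposition~\ref{prop:second} now gives $\Qc(v)\le\frac{\Lambda}{Nh}|v|^2$ for all $v$. Thus $H\preceq\Lambda hI$ and $S\le d\Lambda h$. The result follows from Theorem~\ref{thm:key} and \eqref{eq:quant}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $t_n:=n\epsilon$, $J_n:=J(x^n)$ and $\Dc_n:=\Dc(x^n)$. The restriction on the time step implies $\epsilon\Lambda/h\le1/2$ and $\epsilon\le h^2$.

\medskip\noindent\textbf{Step 1: descent.}
By \eqref{eq:semi} and $P^2\preceq P$,
\begin{equation}\label{eq:descent}
J_{n+1}\le J_n-\frac{3\epsilon}{4N}\,\bar u\cdot P\bar u\le J_n-\frac{\epsilon}{4}\Dc_n .
\end{equation}
So $J_n$ is nonincreasing, and $|x^n-x^0|^2\le n\epsilon^2N\sum_{k<n}\Dc_k\le4Nt_nJ_0$. Under the hypothesis of (i), we have $\E J_0\le D+\sqrt M$, and hence
\begin{equation}\label{eq:moment}
\E|x^n|^2\le C_MN(1+t_n).
\end{equation}

\medskip\noindent\textbf{Step 2: one step expands volume where $S$ is large.}
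Let $\Psi(x):=\frac12x\cdot P^{-1}x-\epsilon NJ(x)$. By Lemma~\ref{lem:basic}(iii), $\Psi-\frac14|x|^2$ is convex. The update map of \eqref{eq:scheme} equals $T:=P\nabla\Psi$ wherever $J$ is differentiable. There it is injective and has a Lipschitz inverse, so it sends laws with densities to laws with densities. Let $p_n$ be the density of $x^n$.

We use the following change of variables formula \citep[Theorem 4.4]{McCann}. If the gradient of a convex function $\Psi$ pushes a density $p$ forward to a density $p'$, then $p'(\nabla\Psi)\det\nabla^2\Psi=p$ holds $p$-almost everywhere, where $\nabla^2$ is the Alexandrov Hessian. Composing with the linear map $P$, we obtain
\begin{equation}\label{eq:jac}
p_{n+1}(x^{n+1})\,\det DT(x^n)=p_n(x^n)\quad\text{a.s.},\qquad DT=I-\epsilon NP\,\nabla^2J .
\end{equation}

Almost every $x$ is simple and is a point of second-order differentiability of $J$. At such a point, Proposition~\ref{prop:second} gives
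\[
\tilde H:=\Lambda hI-Nh^2\,\nabla^2J(x)\succeq H\succeq0 .
\]
Define $\tilde S$ from the eigenvalues of $\tilde H$ as $S$ was defined from those of $H$. Then $\tilde S$ is measurable and $\tilde S\ge S$. Since $\frac12I\preceq P\preceq I$,
\[
\det DT=\det\Big(I-\frac{\epsilon\Lambda}{h}P+\frac{\epsilon}{h^2}P^{1/2}\tilde HP^{1/2}\Big)\ge\Big(1-\frac{\epsilon\Lambda}{h}\Big)^{Nd}\det\Big(I+\frac{\epsilon}{2h^2}\tilde H\Big).
\]
For $0\le s\le1/2$, we have $\log(1-s)\ge-2s$ and $\log(1+s)\ge s/2$. Therefore
\begin{equation}\label{eq:logdet}
\frac1N\log\det DT\ge\frac{\epsilon}{4h^2}\,\tilde S-\frac{2d\Lambda\epsilon}{h}.
\end{equation}

\medskip\noindent\textbf{Step 3: the total expansion is limited.}
Let $g(x):=(1+t_n)^{-Nd/2}\exp(-\pi|x|^2/(1+t_n))$, which is a probability density. By \eqref{eq:jac} and $\log s\le s-1$, almost surely,
\[
\sum_{k<n}\log\det DT(x^k)=\log\frac{p_0(x^0)}{p_n(x^n)}\le\frac{MN}{h}-\log g(x^n)+\frac{g(x^n)}{p_n(x^n)}-1 .
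\]
The last ratio has expectation at most one. Taking expectations and using \eqref{eq:moment} and \eqref{eq:logdet}, we find
\[
\frac{\epsilon}{4h^2}\sum_{k<n}\E\tilde S(x^k)\le\frac{2d\Lambda t_n}{h}+\frac Mh+\frac d2\log(1+t_n)+C_M .
\]
Put $Z_k:=1+\tilde S(x^k)/h$. Multiplying by $4h\le4$ yields
\begin{equation}\label{eq:budget}
b_n:=\epsilon\sum_{k<n}\E Z_k\le Ct_n+C_M,
\end{equation}
where $C$ does not depend on $M$.

\medskip\noindent\textbf{Step 4: conclusion.}
Let $\mathcal E_n:=(1+t_n)J_n+\frac1{2N}x^n\cdot P^{-1}x^n$. By \eqref{eq:descent} and Theorem~\ref{thm:key}, almost surely,
\begin{align*}
\mathcal E_{n+1}-\mathcal E_n
&=\epsilon\Big(J_n+\frac1N\,\bar u\cdot x^n\Big)+(1+t_{n+1})(J_{n+1}-J_n)+\frac{\epsilon^2}{2N}\,\bar u\cdot P\bar u\\
&\le\epsilon\Big(ChZ_n+C\sqrt{Z_n\Dc_n}-\frac{1+t_{n+1}}{4}\,\Dc_n+\frac\epsilon2\Big)\\
&\le C\epsilon Z_n\Big(h+\frac1{1+t_{n+1}}\Big).
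\end{align*}
The last line uses Young's inequality and $\epsilon\le hZ_n$. Summation by parts and \eqref{eq:budget} give
\[
\sum_{k<n}\frac{b_{k+1}-b_k}{1+t_{k+1}}=\frac{b_n}{1+t_n}+\sum_{k=1}^{n-1}\frac{\epsilon\,b_k}{(1+t_k)(1+t_{k+1})}\le C_M\log(2+t_n).
\]
Since $\E\mathcal E_0\le C_M$, we conclude that
\[
(1+t_n)\,\E J_n\le\E\mathcal E_n\le Ch\,t_n+C_M\log(2+t_n).
\]
This proves (i).

For (ii), let $C$ be the constant in (i), and suppose that $\lim_nJ_n>Ch$ on a set of initial points of positive Lebesgue measure. Let $x^0$ be uniform on a bounded subset of it with positive measure. The hypothesis of (i) then holds for some finite $M$. Letting $n\to\infty$ in (i) gives $\E\lim_nJ_n\le Ch$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:slow}}
Let $\theta^n$ be the weights after $n$ epochs, and put
\[
\Sigma:=\frac1N\sum_i\phi(z_i)\phi(z_i)^\top,\qquad
R:=2\gamma\sum_{k=0}^{K-1}(I-2\gamma\Sigma)^k,\qquad
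\xi_n:=\frac1N\sum_i\bar u_i(x^n)\,\phi(z_i)^\top .
\]
The matrices $\Sigma$ and $\Theta$ have the same largest eigenvalue, so $2\gamma I\preceq R\preceq2\gamma KI$. The $K$ generator updates give $\theta^{n+1}=\theta^n+\epsilon\,\xi_nR$. With $\|\theta\|^2:=\tr(\theta R^{-1}\theta^\top)$, we obtain from \eqref{eq:virial}, which holds for any optimal partition, that
\[
\|\theta^{n+1}\|^2-\|\theta^n\|^2=\frac{2\epsilon}{N}\,\bar u\cdot x^n+\frac{\epsilon^2}{N}\,\bar u\cdot P\bar u\le(2D+1)\epsilon .
\]
Hence $|\theta^n|^2\le K\big(|\theta^0|^2+2(2D+1)\gamma n\epsilon\big)$.

The map $G_{\theta^n}$ is $|\theta^n|$-Lipschitz. For $s\le1$, the image of $[0,1]^\ell$ is therefore covered by $C(1+|\theta^n|)^\ell s^{-\ell}$ balls of radius $s$. Its $s$-neighborhood has $\mud$-mass at most $C(1+|\theta^n|)^\ell s^{d-\ell}$. This is at most $1/2$ for $s=c(1+|\theta^n|)^{-\ell/(d-\ell)}$, and then $J(x^n)\ge s/2$. The bound on $|\theta^n|$ completes the proof. \qed

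\end{document}
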